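# Compression for quantum population coding on fractals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage of $n$ copies of a state drawn from an arbitrary, possibly fractal, family of qudit states whose eigenvalues are uniformly separated from each other and from zero. Classical bits are free, and we count the qubits needed for trace-distance error $\epsilon$ at all large $n$. The number of qubits is governed by how the family is connected, and it is not determined by the Hausdorff dimension. For the worst-case error, the upper limit of its ratio to $\log(1/\epsilon)$ is half the chemical dimension of the isospectral slices of the family. For the average error, with known spectrum and a doubling prior, we give a variational formula, which yields half the spectral dimension under standard regularity conditions. Thus a Koch curve of mixed qubit states costs $0.5\log(1/\epsilon)$ qubits at the leading order, while a Sierpiński gasket costs about $0.79\log(1/\epsilon)$ in the worst case and $0.68\log(1/\epsilon)$ on average. Finally, a family in our class can be stored in a purely classical memory if and only if nearby states commute to first order. All the other families need at least $\frac12\log\log(1/\epsilon)-O(1)$ qubits.

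## I. Introduction

A source that emits $n$ particles in the same unknown state $\rho$ produces a highly redundant output. If $\rho$ belongs to a known family $\Theta$, the state $\rho^{\otimes n}$ can be stored in a memory much smaller than the $n$ particles. This task is called compression for quantum population coding [1].

The task was first studied for pure qubits [2], then for mixed states [3], [4] and for classical distributions [5]. Yang, Bai, Chiribella, and Hayashi [1] treated generic qudit families with $f$ independent parameters and found a total memory cost of $(f/2)\log n$ at the leading order. They showed that $\delta\log n$ qubits suffice for every $\delta>0$, the remaining memory being classical. They also showed that some quantum memory is necessary when an independent parameter moves the eigenbasis. Later work covers shallow-circuit states [6] and the total memory for states of known spectrum [7].

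These results leave open which feature of the family is responsible for the qubits. Smooth families cannot settle this question, because for them all notions of dimension agree. We therefore ask how many qubits are needed when, for example, the Bloch vector ranges over a Koch curve, a Cantor dust, or a Sierpiński gasket.

In this paper we answer the question for every family of states with uniformly separated, non-zero eigenvalues. The answer involves two exponents from the physics of disordered media. The worst-case cost is set by the *chemical dimension* [8], which counts the points reachable in a given number of small steps. For sufficiently regular priors, the average cost is set by the *spectral dimension* [9], which describes diffusion on the family.

The mechanism is the following. A protocol with error $\epsilon$ can change the statistics of its classical record by only $O(\sqrt\epsilon)$ between neighbouring eigenbases. The record is therefore almost the same along every chain of $c/\sqrt\epsilon$ neighbours, and all the states reached by such chains must fit into the quantum memory together.

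Several ingredients have a history. Our converse is a quantitative form of the structure theorems of Koashi and Imoto [10] and Petz [11], and it uses resolvents of the relative modular operator, as in [11], [12]. Our protocol smooths a measurement to make it gentle, as in [13], [14]. Its slowly varying partitions of unity are those of Yu's property A [15].

The paper is organized as follows. Section II states the results, and Section III gives the protocol. Section IV determines when a quantum memory is necessary, and Section V proves optimality. Section VI treats examples, and Section VII concludes.

## II. Main result

Fix $d\ge2$ and $\gamma>0$. Let $\mathsf G$ be the set of density matrices $\rho=\sum_{a=1}^d\mu_a|a\rangle\langle a|$, with any eigenbasis, such that $\mu_a-\mu_{a+1}\ge\gamma$ and $\mu_d\ge\gamma$. A *family* is any non-empty subset $\Theta\subset\mathsf G$.

We describe $\rho$ by its spectrum $\mu(\rho)$ and its *basis* $x(\rho)=\sum_a a|a\rangle\langle a|$, and we write $\rho=\rho_{\mu,x}$. The symbol $|\cdot|$ denotes the Euclidean norm of vectors and $d\times d$ matrices, and $\|\cdot\|$ denotes the operator norm. Logarithms $\log$ are in base 2. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\gamma$. Throughout, $\epsilon$ is sufficiently small and
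$$L:=\ln(1/\epsilon).$$

We use three elementary facts.

- On $\mathsf G$, the distance $\operatorname{dist}(\rho_{\mu,x},\rho_{\mu',x'}):=\max\{|\mu-\mu'|,|x-x'|\}$ is equivalent to the trace distance.
- If $|x-x'|\le c$, the inverse function theorem gives $x'=WxW^\dagger$ with $W=e^{iT}$. Here $T$ is Hermitian, has zero diagonal in the basis $x$, and satisfies $c|x-x'|\le|T|\le C|x-x'|$. We call $W$ the *rotation* from $x$ to $x'$.
- A ball of radius $r$ contains at most $(1+2r/h)^{d^2}$ bases at mutual distance at least $h$.

The encoder of a protocol is an instrument $\{\mathcal E_k\}$ with a $D$-dimensional quantum output and any finite number of classical outcomes $k$. We call $k$ the *record*. The decoder applies a channel $\mathcal D_k$. With $\Phi=\sum_k\mathcal D_k\circ\mathcal E_k$, the error on $\rho$ is
$$\operatorname{err}(\rho)=\tfrac12\|\Phi(\rho^{\otimes n})-\rho^{\otimes n}\|_1 .$$
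Let $Q_n(\epsilon)$ be the least $\log D$ for which $\operatorname{err}(\rho)\le\epsilon$ on all of $\Theta$. The quantum memory cost is
$$Q(\epsilon):=\limsup_{n\to\infty}Q_n(\epsilon).$$

A *slice* of the family is a set of bases
$$\mathsf X(q,h)=\{x(\rho):\rho\in\Theta,\ |\mu(\rho)-q|\le h\},\qquad q\in\mathbb R^d .$$
Start from a point of a slice and make at most $R$ steps of length at most $h$, always landing in the slice. Let $V_h(R)$ be the largest number of endpoints at mutual distance greater than $h$, maximized over $q$ and over the starting point. We define
$$V(R):=\limsup_{h\to0}V_h(R),\qquad f_{\rm ch}:=\limsup_{R\to\infty}\frac{\log V(R)}{\log R},$$
and we call $f_{\rm ch}$ the chemical dimension. Note that $V_h(R)$ is an integer no larger than $(1+2R)^{d^2}$.

**Theorem 1.** *Every family $\Theta\subset\mathsf G$ satisfies*
$$\log V\!\left(\frac{c}{\sqrt\epsilon}\right)-C\log L\ \le\ Q(\epsilon)\ \le\ \log V\!\left(\frac{CL}{\sqrt\epsilon}\right)+C\log L .$$
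*The upper bound is achieved with $O(\log n)$ classical bits. In particular,*
$$\limsup_{\epsilon\to0}\frac{Q(\epsilon)}{\log(1/\epsilon)}=\frac{f_{\rm ch}}2 .$$

The second result determines when no qubits are needed. It also shows that a correction of order $\log L$ cannot be avoided. Say that $\Theta$ *commutes to first order* if
$$\lim_{h\to0}\ \sup\left\{\frac{|[\rho,\sigma]|}{|\rho-\sigma|}:\rho,\sigma\in\Theta,\ 0<|\rho-\sigma|\le h\right\}=0, \tag{1}$$
where the supremum of the empty set is zero.

**Theorem 2.** *If $\Theta\subset\mathsf G$ commutes to first order, it can be stored in $O(\log n)$ classical bits and no qubits, with error vanishing as $n\to\infty$. Otherwise*
$$Q(\epsilon)\ge\tfrac12\log\log(1/\epsilon)-O(1)\qquad(\epsilon\to0),$$
*with a constant depending on $\Theta$.*

The third result concerns the average error. Fix the spectrum $\mu$ of a state in $\mathsf G$, and let $\pi$ be a probability measure on bases, with support $\mathsf X$. Assume that $\pi$ is *doubling*: the ratio $\pi(B(x,2r))/\pi(B(x,r))$ is bounded over $x\in\mathsf X$ and $r>0$, where $B(x,r)$ is the closed ball. Define $Q_\pi(\epsilon)$ like $Q(\epsilon)$, with the requirement $\int\operatorname{err}(\rho_{\mu,x})\,\pi(dx)\le\epsilon$.

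An *$h$-net* of a set is a subset that comes within $h$ of every point and whose distinct points are at least $ch$ apart, for a fixed $c>0$. A *partition of size $S$* on a net is a map $\varphi$ from the net to the unit vectors of some $\mathbb R^m$, such that each coordinate $\varphi_i$ is non-zero on at most $S$ points. Fix an $h$-net $\mathsf Y_h$ of $\mathsf X$ for each $h$, and set
$$\mathsf E_h(\varphi)=\sum_{\substack{y,y'\in\mathsf Y_h\\|y-y'|\le6h}}\pi(B(y,h))\,|\varphi(y)-\varphi(y')|^2 ,$$
$$\Lambda(\delta)=\limsup_{h\to0}\ \min\{S:\text{some partition of size $S$ has }\mathsf E_h(\varphi)\le\delta\}.$$

**Theorem 3.** *For a known spectrum and a doubling prior,*
$$\log\Lambda(C\epsilon)-C\log L\ \le\ Q_\pi(\epsilon)\ \le\ \log\Lambda(c\epsilon)+C\log L ,$$
*where the constants also depend on the doubling constant and on the constant of the nets.*

Table I lists families of fixed spectrum whose bases form a bi-Lipschitz copy of the given set. The planar sets can be realized with qubits. The prior is the image of the normalized Hausdorff measure. In each row,
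$$Q(\epsilon)=\frac{f_{\rm ch}}2\log\frac1\epsilon+O(\log L),\qquad Q_\pi(\epsilon)=\frac{f_{\rm s}}2\log\frac1\epsilon+O(\log L).$$

**Table I. Exponents of the quantum memory cost.**

| Set of bases | Hausdorff dimension | $f_{\rm ch}$ (worst case) | $f_{\rm s}$ (average) |
|---|---|---|---|
| Cube $[0,1]^k$ | $k$ | $k$ | $k$ |
| Planar Cantor dust | any value in $(0,2)$ | $0$ | $0$ |
| Koch curve | $\log4/\log3$ | $1$ | $1$ |
| Sierpiński gasket | $\log3/\log2$ | $\log3/\log2$ | $2\log3/\log5$ |

## III. Compression of arbitrary families

### A. Techniques used in the compression protocol

*Schur–Weyl duality* [16]. One has $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal R_\lambda\otimes\mathcal M_\lambda$, where $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows, and $\mathcal R_\lambda$ is an irreducible representation of $GL(d)$. Accordingly,
$$\rho^{\otimes n}=\bigoplus_\lambda p_\lambda\,\rho_\lambda\otimes\frac{I}{\dim\mathcal M_\lambda},$$
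with probabilities $p_\lambda$ and states $\rho_\lambda$.

*Excitation number.* Given a basis $x$, let $E_{ab}$ be the sum of the operators $|a\rangle\langle b|$ over the $n$ particles. On the sector $\lambda$ define
$$N_x=\sum_a a\,(E_{aa}-\lambda_a).$$
This operator plays the role of the photon number in quantum local asymptotic normality [17]. We write $[N_x\le\ell]$ and $[N_x>\ell]$ for its spectral projectors.

**Lemma 1.** *There is a constant $t>0$ such that the following hold for all $n$, all $\lambda$, and all $\rho,\sigma\in\mathsf G$.*

*(a) $\sum_a|E_{aa}-\lambda_a|\le2N_x$, and $[N_x\le\ell]$ has rank at most $(\ell+1)^{d(d-1)/2}$ on $\mathcal R_\lambda$.*

*(b) $E_{ab}^\dagger E_{ab}\le Cn(N_x+1)$ for $a\ne b$.*

*(c) If $|x-x(\rho)|\le c$, then $\operatorname{Tr}[\rho_\lambda e^{tN_x}]\le Ce^{Cn|x-x(\rho)|^2}$.*

*(d) If $\operatorname{dist}(\rho,\sigma)\le c$, then $\|\rho_\lambda-\sigma_\lambda\|_1\le C\sqrt n\,|x(\rho)-x(\sigma)|+C|\mu(\rho)-\mu(\sigma)|$.*

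*Tomography.* We need tail bounds without a prefactor growing with $n$.

**Lemma 2.** *There is a permutation-invariant POVM $\{M_\xi\}$, with polynomially many outcomes $\xi$, such that for all $\rho\in\mathsf G$ and $0<h\le1$,*
$$\Pr[|\xi-x(\rho)|>h]+\Pr[|\lambda/n-\mu(\rho)|>h]\le Ce^{-cnh^2}.$$

Both lemmas are proven in the Appendix. By permutation invariance, $M_\xi=\bigoplus_\lambda M_{\lambda,\xi}\otimes I$.

### B. The compression protocol

Set $h=C_0\sqrt{L/n}$ and $\ell=\lceil C_1L\rceil$, where $C_0$ and then $C_1$ are large constants. Assume that $n/L$ is sufficiently large.

- *Preprocessing.* For each $\lambda$ with non-empty slice $\mathsf X(\lambda/n,h)$, choose an $h$-net $\mathsf Y_\lambda$ of the slice and a partition $\varphi$ of size at most $S$ on it. For $z\in\mathsf Y_\lambda$, let $F_z$ be the sum of the $M_{\lambda,\xi}$ over those $\xi$ whose nearest net point is $z$, with ties broken arbitrarily. Let $\Pi_z$ project onto the range of $F_z^{1/2}[N_z\le\ell]$. Define
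$$F_z'=F_z^{1/2}\Pi_zF_z^{1/2},\qquad K_i=\sum_{z\in\mathsf Y_\lambda}\varphi_i(z)F'_z .$$
- *Encoder.*
  1. Measure $\lambda$ and discard $\mathcal M_\lambda$. Abort if the slice is empty.
  2. Apply the instrument with Kraus operators $K_i$, completed by an abort outcome.
  3. Store $(\lambda,i)$ in the classical memory and the range of $K_i$ in the quantum memory.
- *Decoder.* Embed the quantum memory back into $\mathcal R_\lambda$ and append the maximally mixed state of $\mathcal M_\lambda$. After an abort, output a fixed state.

Since $F_z'\le F_z$, the operators $F'_z$ can be completed to a POVM by one extra outcome $\bot$. We set $\varphi(\bot)=0$. For any real function $u$, Kadison's inequality reads
$$\Big(\sum_zu(z)F'_z\Big)^2\le\sum_zu(z)^2F'_z. \tag{2}$$
Hence $\sum_iK_i^2\le I$, and the instrument is well defined.

### C. Error analysis

Fix $\rho\in\Theta$. Let $\operatorname{osc}(\rho)$ be the maximum of $|\varphi(z)-\varphi(z')|$ over all $\lambda$ and all $z,z'\in\mathsf Y_\lambda$ within $3h$ of $x(\rho)$. We show that
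$$\operatorname{err}(\rho)\le3\operatorname{osc}(\rho)^2+\epsilon/2. \tag{3}$$

Call $\lambda$ typical if $|\lambda/n-\mu(\rho)|\le h$. Then $x(\rho)$ lies in the slice, so some $z_0\in\mathsf Y_\lambda$ is within $h$ of it. If also $|\xi-x(\rho)|\le h$, the net point nearest to $\xi$ is within $3h$ of $x(\rho)$.

The operator $F_z-F'_z$ lies between $0$ and $I$ and annihilates the range of $[N_z\le\ell]$. Therefore $F_z-F'_z\le[N_z>\ell]$. For each of the at most $C$ net points within $3h$ of $x(\rho)$, Lemma 1(c) gives
$$\operatorname{Tr}[\rho_\lambda(F_z-F'_z)]\le Ce^{Cnh^2-t\ell}.$$

Imagine measuring $\lambda$ and then $\{F'_z\}$. Let $p_{\rm bad}$ be the probability that $\lambda$ is atypical, or $z=\bot$, or $|z-x(\rho)|>3h$. By Lemma 2 and the choice of $C_0,C_1$,
$$p_{\rm bad}\le Ce^{-cnh^2}+Ce^{Cnh^2-t\ell}\le(\epsilon/26)^2 .$$

For a typical $\lambda$, put $e=\varphi(z_0)$ and write $K_i=e_iI+A_i$, where $A_i=\sum_z(\varphi_i(z)-e_i)F'_z$ and the sum includes $\bot$. Then
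$$\sum_iK_i\rho_\lambda K_i-\rho_\lambda=Z\rho_\lambda+\rho_\lambda Z+\sum_iA_i\rho_\lambda A_i,\qquad Z=\sum_z\big(\langle e,\varphi(z)\rangle-1\big)F'_z .$$
Because $\varphi(z)$ is either a unit vector or zero, $|\langle e,\varphi(z)\rangle-1|\le|\varphi(z)-e|^2$. The disturbance is thus of second order in the variation of $\varphi$.

Let $\mathbb E_\lambda$ be the expectation over $z$ given $\lambda$. Using $\|Z\rho_\lambda\|_1^2\le\operatorname{Tr}[\rho_\lambda Z^2]$ and (2), we obtain
$$\Big\|\sum_iK_i\rho_\lambda K_i-\rho_\lambda\Big\|_1\le2\sqrt{\mathbb E_\lambda|\varphi(z)-e|^4}+\mathbb E_\lambda|\varphi(z)-e|^2\le3\sqrt{\mathbb E_\lambda|\varphi(z)-e|^4}.$$
The left side also bounds the abort probability, and hence it bounds the error conditional on $\lambda$. Now $|\varphi(z)-e|$ is at most $\operatorname{osc}(\rho)$ outside the bad event and at most 2 on it. Averaging over $\lambda$ gives $\operatorname{err}(\rho)\le3\operatorname{osc}(\rho)^2+12\sqrt{p_{\rm bad}}+p_{\rm bad}$, which proves (3).

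### D. Memory cost

Each $K_i$ is a combination of at most $S$ operators $F'_z$. By Lemma 1(a), it suffices to take
$$D\le CL^{d^2}S. \tag{4}$$

*Worst-case error.* Take $\mathsf Y_\lambda$ to be a maximal $h$-separated subset of the slice. Join two net points when their distance is at most $6h$, and let $g$ be the resulting graph distance. Put $a=\sqrt\epsilon/15$ and $R=\lceil CL/\sqrt\epsilon\rceil$. Define vectors with coordinates $y\in\mathsf Y_\lambda$ by
$$w_y(z)=e^{-a\,g(y,z)}\,\mathbf 1[g(y,z)\le R],\qquad\varphi(z)=w(z)/|w(z)| .$$

For adjacent $z,z'$ we have
$$|w_y(z)-w_y(z')|\le2a\,w_y(z)+e^{-aR}\,\mathbf 1[g(y,z)\le R+1].$$
Since $|w(z)|\ge1$, a large enough constant in $R$ gives
$$|w(z)-w(z')|\le2a|w(z)|+e^{-aR}(12R+13)^{d^2/2}\le3a|w(z)|.$$
Hence $|\varphi(z)-\varphi(z')|\le6a$. It follows that $\operatorname{osc}(\rho)\le6a$, and (3) gives $\operatorname{err}(\rho)\le\epsilon$.

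The support of $\varphi_y$ consists of $h$-separated points reachable from $y$ by $R$ steps of length at most $6h$ inside $\mathsf X(\lambda/n,6h)$. Therefore $S\le13^{d^2}V_{6h}(R)\le13^{d^2}V(R)$ for large $n$. With (4), this proves the upper bound of Theorem 1. The record $(\lambda,y)$ takes polynomially many values in $n$.

*Average error.* The same construction shows that $\Lambda(\delta)$ is finite. Now take $\Theta=\{\rho_{\mu,x}:x\in\mathsf X\}$, so that every non-empty slice equals $\mathsf X$. For large $n$, there is a partition on $\mathsf Y_h$ of size at most $\Lambda(c\epsilon)$ with $\mathsf E_h(\varphi)\le c\epsilon$. By doubling,
$$\int\operatorname{osc}(\rho_{\mu,x})^2\,\pi(dx)\le\sum_{|z-z'|\le6h}\pi(B(z,3h))\,|\varphi(z)-\varphi(z')|^2\le C\,\mathsf E_h(\varphi).$$
For small $c$, Eqs. (3) and (4) prove the upper bound of Theorem 3.

## IV. Necessity of a quantum memory

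Consider any protocol. Choose an isometric dilation $J$ of $\Phi$ whose environment contains the record $k$. Let $P_\rho$ be the distribution of the record on input $\rho^{\otimes n}$. For an operator $X$ on the $n$ particles, define
$$\partial X=(X\otimes I)J-JX .$$

Let $W$ be a one-particle unitary, and put $U=W^{\otimes n}$, $A=\rho^{\otimes n}$, and $\zeta=\|(\partial U)A^{1/2}\|_2$. The unit vectors $JUA^{1/2}$ and $(U\otimes I)JA^{1/2}$ are at distance $\zeta$, and the second one has record distribution $P_\rho$. Consequently,
$$\big|\sqrt{P_{W\rho W^\dagger}}-\sqrt{P_\rho}\big|\le\zeta,\qquad\operatorname{err}(W\rho W^\dagger)\le\operatorname{err}(\rho)+\zeta. \tag{5}$$
The first quantity is the Hellinger distance, which bounds the total variation distance.

We will bound $\zeta$ by a constant times the square root of the error. This power determines the exponents in Theorems 1 and 3. The first step is the following lemma, proven in the Appendix.

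**Lemma 3.** *Let $A,B$ be positive definite operators such that $\|\Phi(A)-A\|_1\le\delta$ and $\|\Phi(B)-B\|_1\le\delta$. Suppose that $\|B^zA^{-z}\|\le M$ whenever $|\operatorname{Re}z|\le2$. Then, for real $u$,*
$$\|\partial(B^{iu}A^{-iu})\,A^{1/2}\|_2\le CMe^{\pi|u|}\sqrt\delta,$$
*where $C$ is an absolute constant.*

**Lemma 4.** *There is a constant $c_0$ with the following property. Let $\rho=\rho_{\mu,x}$, $\sigma=\rho_{\mu',x'}$, and $\bar\rho=\rho_{\bar\mu,x}$ belong to $\mathsf G$, with*
$$\operatorname{dist}(\rho,\sigma),\ \operatorname{dist}(\rho,\bar\rho)\le c_0/\sqrt{nL}.$$
*If $W$ is the rotation from $x$ to $x'$, then*
$$\|\partial(W^{\otimes n})\,(\bar\rho^{\otimes n})^{1/2}\|_2^2\le C\,[\operatorname{err}(\rho)+\operatorname{err}(\sigma)+\epsilon].$$

*Proof.* Work in the basis $x$ and put $A=\rho^{\otimes n}$. With $W=e^{iT}$, we have $W^{\otimes n}=e^{iH}$ and
$$\sigma^{\otimes n}=e^{iH}Ae^{K_0}e^{-iH},\qquad H=\sum_{a\ne b}T_{ab}E_{ab},\qquad K_0=\sum_a\ln(\mu'_a/\mu_a)E_{aa}.$$
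All constants $C$ below are independent of the small constant $c_0$.

*Step 1: truncation.* Let $P=[N_x\le\ell]$, where $\ell$ is a large constant times $L$, and set $H_0=PHP$. The projector $P$ commutes with $A$, and $A^zE_{ab}A^{-z}=(\mu_a/\mu_b)^zE_{ab}$. By Lemma 1(b),
$$\|A^zH_0A^{-z}\|\le C|T|\sqrt{n(\ell+1)}\le\kappa\qquad(|\operatorname{Re}z|\le2). \tag{6}$$
Here $\kappa=C_2c_0$ for a large constant $C_2$, and we take $c_0$ small enough that $\kappa\le1$.

The operator $H$ changes $N_x$ by less than $d$. Thus $H-H_0$ vanishes on the range of $[N_x\le\ell-d]$. Let $\rho_u=e^{iuT}\rho e^{-iuT}$. Duhamel's formula and Lemma 1(b),(c) give
$$\begin{aligned}\|(e^{iH}-e^{iH_0})A^{1/2}\|_2^2&\le\sup_{0\le u\le1}\|(H-H_0)e^{iuH}A^{1/2}\|_2^2\\&\le C\sup_{0\le u\le1}\operatorname{Tr}\big[\rho_u^{\otimes n}(N_x+1)[N_x>\ell-d]\big]\le Ce^{-t\ell/2}\le\epsilon^2 .\end{aligned} \tag{7}$$

Next, set $K=K_0\,[|K_0|\le\kappa]$. In each of the states $A$ and $Ae^{K_0}$, the observable $K_0$ is a sum of $n$ independent terms of modulus at most $Cc_0/\sqrt{nL}$. Its mean is a relative entropy up to sign, of modulus at most $Cc_0^2/L$. For large $C_2$, Hoeffding's inequality gives $\Pr[|K_0|>\kappa]\le\epsilon$ in both states. Hence
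$$\|Ae^K-Ae^{K_0}\|_1\le2\epsilon,\qquad Ae^K\le3A. \tag{8}$$

Let $B=e^{iH_0}Ae^Ke^{-iH_0}$. By (7) and (8), $\|B-\sigma^{\otimes n}\|_1\le C\epsilon$. Moreover,
$$B^zA^{-z}=e^{iH_0}\,e^{zK}\exp(-iA^zH_0A^{-z}). \tag{9}$$
Lemma 3 therefore applies with $M=e^3$ and $\delta=C[\operatorname{err}(\rho)+\operatorname{err}(\sigma)+\epsilon]$.

*Step 2: isolating the rotation.* Define the seminorm $\nu(X)=\|(\partial X)A^{1/2}\|_2$, which vanishes on $I$. The identity $\partial(XY)=(X\otimes I)\partial Y+(\partial X)Y$ implies
$$\nu(XY)\le\|X\|\,\nu(Y)+\nu(X)\,\|A^{-1/2}YA^{1/2}\|. \tag{10}$$

Put $\tau=1/\ln(1/\gamma)$ and $\omega_{ab}=\tau\ln(\mu_a/\mu_b)$, so that $c\le|\omega_{ab}|\le1$ for $a\ne b$. With $m=d(d-1)$, define coefficients $q_j$ by
$$\sum_{j=0}^mq_jz^j=\prod_{a\ne b}\frac{z-e^{i\omega_{ab}}}{1-e^{i\omega_{ab}}}.$$
They are bounded by $C$ and sum to 1. The operators $H_j=A^{ij\tau}H_0A^{-ij\tau}$ satisfy
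$$\sum_jq_jH_j=\sum_jq_jH_{j+1}=0 .$$

Let $G$ be the largest of $\nu(K),\nu(H_0),\dots,\nu(H_{m+1})$, and let
$$Y_j=H_0+j\tau K-H_j,\qquad0\le j\le m+1 .$$
Expand the three exponentials in (9) at $z=ij\tau$. The linear term is $iY_j$. By (6) and (10), a product of $k$ of the exponents has seminorm at most $k(C\kappa)^{k-1}CG$. The terms of degree $k$ have coefficients summing to $3^k/k!$, so all terms with $k\ge2$ together contribute at most $C\kappa G$. Lemma 3 now gives
$$\nu(Y_j)\le C\sqrt\delta+C\kappa G .$$

Conversely, $K$ and the $H_j$ are bounded linear combinations of the $Y_j$:
$$\tau K=\sum_jq_j(Y_{j+1}-Y_j),\qquad H_0=\sum_jq_j(Y_j-j\tau K),\qquad H_j=H_0+j\tau K-Y_j .$$
Hence $G\le C\sqrt\delta+C\kappa G$. Fix $c_0$ so that $C\kappa\le1/2$. Then $G\le C\sqrt\delta$, and (10) yields $\nu(e^{iH_0})\le C\sqrt\delta$.

*Step 3: removing the truncation.* The operator $X=e^{iH}-e^{iH_0}$ has norm at most 2. By (7),
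$$\nu(X)\le\sqrt{\operatorname{Tr}[X^\dagger X\,\Phi(A)]}+\sqrt{\operatorname{Tr}[X^\dagger XA]}\le\sqrt{\epsilon^2+4\delta}+\epsilon .$$
Thus $\nu(W^{\otimes n})^2\le C\delta$. Finally, (8) with $\bar\mu$ in place of $\mu'$ shows that $\bar\rho^{\otimes n}$ is within $2\epsilon$ in trace norm of a positive operator bounded by $3A$. Since $\|\partial(W^{\otimes n})\|\le2$, the quantity in the lemma is at most $3\nu(W^{\otimes n})^2+8\epsilon$. ∎

The next lemma says that the record confines the input to a short list. It rests on the usual dimension bound for state discrimination (see, e.g., [18]).

**Lemma 5.** *Let $\rho_1,\dots,\rho_M\in\mathsf G$ and $0<r\le1$. Suppose that each ball of radius $r$ contains $x(\rho_i)$ for at most $b$ indices $i$. Then there are lists $\mathsf S_k\subset\{1,\dots,M\}$ with*
$$|\mathsf S_k|\le2bD,\qquad P_{\rho_i}\{k:i\notin\mathsf S_k\}\le2\operatorname{err}(\rho_i)+Ce^{-cnr^2}. \tag{11}$$
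*If the last bound is at most $1/4$ for every $i$, and all the $P_{\rho_i}$ are within total variation distance $1/4$ of one distribution $P$, then $M\le4bD$.*

*Proof.* Let $F_i=\sum_{|\xi-x(\rho_i)|\le r}M_\xi$, so that $\sum_iF_i\le bI$. Put $\mathsf S_k=\{i:\|\mathcal D_k^\dagger(F_i)\|\ge1/2\}$. The size bound follows from $\sum_i\operatorname{Tr}\mathcal D_k^\dagger(F_i)\le bD$.

On input $\rho_i^{\otimes n}$, the output fails the test $F_i$ with probability at most $\operatorname{err}(\rho_i)+Ce^{-cnr^2}$. Given a record with $i\notin\mathsf S_k$, it fails with probability at least $1/2$. This proves (11).

Under the additional assumptions, $P\{k:i\in\mathsf S_k\}\ge1/2$ for each $i$. Summing over $i$ gives $M/2\le2bD$. ∎

*Proof of Theorem 2.* Expanding the rotation to first order shows that, for nearby states, $|[\rho,\sigma]|$ is comparable to $|x(\rho)-x(\sigma)|$. Condition (1) is therefore equivalent to
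$$|x(\rho)-x(\sigma)|=o(\operatorname{dist}(\rho,\sigma))\quad\text{uniformly on }\Theta. \tag{12}$$

Assume (12). Fix $s>0$ and put $h=s/\sqrt n$. The encoder measures and stores $(\lambda,\xi)$. The decoder picks $\sigma\in\Theta$ with $|\mu(\sigma)-\lambda/n|\le h$ and $|x(\sigma)-\xi|\le h$. It prepares $\sigma_\lambda\otimes I/\dim\mathcal M_\lambda$, or a fixed state if there is no such $\sigma$.

Except with probability $Ce^{-cs^2}$, the true state is a candidate, and so $\operatorname{dist}(\rho,\sigma)\le2s/\sqrt n$. Then (12) and Lemma 1(d) give $\|\rho_\lambda-\sigma_\lambda\|_1=o(1)$, uniformly. The error is at most $Ce^{-cs^2}+o(1)$, and it vanishes if $s$ grows slowly enough.

Now suppose that (12) fails, and let constants depend on $\Theta$. There are pairs $\rho,\sigma\in\Theta$ with arbitrarily small $h=\operatorname{dist}(\rho,\sigma)>0$ and $|x(\rho)-x(\sigma)|\ge ch$. Take $n=\lfloor c_0^2/(h^2L)\rfloor$ and a protocol with error at most $\epsilon$ on $\Theta$. Let $W$ be the rotation from $x(\rho)$ to $x(\sigma)$, and put $U=W^{\otimes n}$ and $A=\rho^{\otimes n}$. By Lemma 4, the operator $Z=(\partial U)^\dagger\partial U$ satisfies $0\le Z\le4I$ and $\operatorname{Tr}[ZA]\le C\epsilon$.

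Consider the states $\rho_j=W^j\rho W^{-j}$ for $0\le j\le c_1L$, which need not belong to $\Theta$. For small $c_1$,
$$\big(\operatorname{Tr}[\rho_j^2\rho^{-1}]\big)^n=\big(1+\operatorname{Tr}[(\rho_j-\rho)^2\rho^{-1}]\big)^n\le e^{Cj^2/L}\le\epsilon^{-1/2}.$$
The Cauchy–Schwarz inequality then gives
$$\operatorname{Tr}[Z\rho_j^{\otimes n}]\le\sqrt{\operatorname{Tr}[Z^2A]}\;\epsilon^{-1/4}\le C\epsilon^{1/4}.$$
Since $\partial(U^j)=\sum_{i<j}(U^{j-1-i}\otimes I)(\partial U)U^i$, we get $\|\partial(U^j)A^{1/2}\|_2\le CL\epsilon^{1/8}$. By (5), the protocol reproduces every $\rho_j$, with record distribution $P_\rho$, up to errors that vanish with $\epsilon$.

For large $n$ we have $|x(\rho_i)-x(\rho_j)|\ge c|i-j|/\sqrt{nL}$. We can thus select $c\sqrt L$ of these states with bases at mutual distance at least $1/\sqrt n$. Lemma 5 with $r=C/\sqrt n$ and constant $b$ gives $D\ge c\sqrt L$. This holds for arbitrarily large $n$. ∎

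The impossibility proof of [1] uses the gap between the quantum Hellinger distance $d_{\rm H}$ and the Bures distance $d_{\rm B}$. On $\mathsf G$, Theorem 2 shows that this gap is the only obstruction to classical storage. Indeed, write $\sigma-\rho=(v_{ab})$ in the eigenbasis of $\rho$. Up to $O(|v|^3)$,
$$d_{\rm H}^2=\sum_{a,b}\frac{|v_{ab}|^2}{(\sqrt{\mu_a}+\sqrt{\mu_b})^2},\qquad d_{\rm B}^2=\sum_{a,b}\frac{|v_{ab}|^2}{2(\mu_a+\mu_b)}.$$
The coefficients agree exactly when $a=b$. So (1) holds if and only if $d_{\rm H}/d_{\rm B}\to1$ uniformly at small distances in $\Theta$.

## V. Optimality of the compression

### A. Worst-case error

Let $R=c/\sqrt\epsilon$ with $c$ small. There are arbitrarily small $h$ with $V_h(R)=V(R)$. For such an $h$, fix a slice $\mathsf X(q,h)$, a starting point, and chains leading to $V(R)$ separated endpoints. For each point on these chains, choose a state of $\Theta$ with that basis and with spectrum within $h$ of $q$. Let $\rho_0$ be the starting state and $\bar\mu$ its spectrum.

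Take $n=\lfloor c_0^2/(4h^2L)\rfloor$ and a protocol with error at most $\epsilon$. For consecutive points $x,x'$ of a chain, Lemma 4 and (5) give
$$\Big|\sqrt{P_{\rho_{\bar\mu,x}}}-\sqrt{P_{\rho_{\bar\mu,x'}}}\Big|\le C\sqrt\epsilon .$$
All steps use the same spectrum $\bar\mu$, so the triangle inequality applies along the chain. The total is at most $CR\sqrt\epsilon\le1/8$.

At an endpoint, replace $\bar\mu$ by the true spectrum. By Pinsker's inequality, the input changes by at most $C\sqrt n\,h\le C/\sqrt L\le1/8$ in trace distance. Every endpoint state therefore has a record distribution within $1/4$ of $P_{\rho_0}$.

Apply Lemma 5 with $r=C\sqrt{L/n}$. Since $r/h\le CL$, we can take $b\le CL^{d^2}$, and hence
$$V(R)\le CL^{d^2}D .$$
This holds for arbitrarily large $n$ and proves the lower bound of Theorem 1. The formula for the exponent follows, because both arguments of $V$ in that theorem have logarithm $(\frac12+o(1))\log(1/\epsilon)$. ∎

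### B. Average error

For any small $h$, take $n=\lfloor c_0^2/(64h^2L)\rfloor$ and a protocol with average error at most $\epsilon$. For each $y\in\mathsf Y_h$, choose a state $\rho_y$ with spectrum $\mu$ and basis in $B(y,h)$, whose error $\epsilon_y$ is at most the average error on that ball. The balls have bounded overlap, so
$$\sum_y\pi(B(y,h))\,(\epsilon_y+\epsilon)\le C\epsilon. \tag{13}$$

Put $u(y)=\sqrt{P_{\rho_y}}$. If $|y-y'|\le6h$, then $\operatorname{dist}(\rho_y,\rho_{y'})\le8h$. Lemma 4 and (5) give
$$|u(y)-u(y')|^2\le C(\epsilon_y+\epsilon_{y'}+\epsilon).$$

Lemma 5 with $r=C\sqrt{L/n}$ provides lists of size at most $CL^{d^2}D$. Obtain $u'(y)$ from $u(y)$ by setting to zero every coordinate $k$ with $y\notin\mathsf S_k$. By (11), $|u(y)-u'(y)|^2\le2\epsilon_y+\epsilon$.

Let $\varphi(y)=u'(y)/|u'(y)|$. If $u'(y)=0$, use instead a unit vector in a new coordinate reserved for $y$. In both cases $|\varphi(y)-u(y)|\le2|u(y)-u'(y)|$. Thus $\varphi$ is a partition of size at most $CL^{d^2}D$, and
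$$|\varphi(y)-\varphi(y')|^2\le C(\epsilon_y+\epsilon_{y'}+\epsilon)\qquad\text{for }|y-y'|\le6h.$$

Each net point has a bounded number of neighbours, and by doubling they have comparable weights. Hence (13) gives $\mathsf E_h(\varphi)\le C\epsilon$. Letting $h\to0$ proves the lower bound of Theorem 3. ∎

## VI. Fractal families

In this section constants may depend on the example, and $\asymp$ means equality up to constant factors.

### A. Chemical dimension

For a cube, $V(R)\asymp R^k$.

A Cantor dust is the product of two copies of a two-piece self-similar Cantor set with contraction ratio less than $1/2$. Steps of length $h$ cannot leave a piece of diameter $Ch$, so $V$ is bounded. The family is infinite and isospectral, so (12) fails. Theorems 1 and 2 give $Q(\epsilon)\asymp\log\log(1/\epsilon)$. Since $Q_\pi\le Q$, both exponents vanish.

The Koch curve has a parametrization with $|x(s)-x(s')|\asymp|s-s'|^\alpha$, where $\alpha=\log3/\log4$. A step of length $h$ and a separation of length $h$ both correspond to a parameter change of order $h^{1/\alpha}$. Hence $V(R)\asymp R$.

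In the gasket, a ball of radius $Rh$ contains $O(R^{\log3})$ points at mutual distance greater than $h$. A triangular cell with $2^k$ elementary edges per side has order $3^k$ vertices, all within $O(2^k)$ steps of each other. Hence $V(R)\asymp R^{\log3}$.

### B. Spectral dimension

For a real or vector-valued function on $\mathsf Y_h$, put $\mathcal F(u)=\sum_{|y-y'|\le6h}|u(y)-u(y')|^2$. The following conditions are the Faber–Krahn and capacity bounds associated with a walk dimension $f_{\rm w}$. The corresponding spectral dimension is $f_{\rm s}=2f/f_{\rm w}$.

**Corollary.** *In the setting of Theorem 3, suppose that $\pi(B(x,r))\asymp r^f$ for $x\in\mathsf X$ and $r\le1$, where $f>0$. Suppose also that, for some $f_{\rm w}>0$, every $S,R\ge1$, and all sufficiently small $h$, the following hold with constants independent of $S,R,h$:*

*(i) $\sum_yu(y)^2\le CS^{f_{\rm w}/f}\mathcal F(u)$ whenever $u$ is non-zero on at most $S$ points.*

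*(ii) For each $y$, some $u$ equals 1 on $B(y,Rh)$, vanishes outside $B(y,CRh)$, and has $\mathcal F(u)\le CR^{f-f_{\rm w}}$.*

*Then $Q_\pi(\epsilon)=(f_{\rm s}/2)\log(1/\epsilon)+O(\log L)$.*

*Proof.* We have $\mathsf E_h(\varphi)\asymp\mathcal F(\varphi)/|\mathsf Y_h|$. Summing (i) over the coordinates of a partition of size $S$ gives $\mathsf E_h(\varphi)\ge cS^{-f_{\rm w}/f}$.

Conversely, take the functions in (ii) centred on a maximal $Rh$-separated subset of $\mathsf Y_h$. There are $O(|\mathsf Y_h|R^{-f})$ of them, and they form a vector of norm at least 1 at each point. Normalizing such vectors does not increase distances. We obtain a partition of size $CR^f$ with $\mathsf E_h\le CR^{-f_{\rm w}}$. Hence $\Lambda(\delta)\asymp\delta^{-f/f_{\rm w}}$, and Theorem 3 applies. ∎

For the cube, use a grid as the net. Conditions (i) and (ii) with $f_{\rm w}=2$ follow from the Poincaré inequality on subcubes and from piecewise linear cutoffs. For the Koch curve, equally spaced parameters give a net whose energy is comparable to that of a path, so $f_{\rm w}=2f$.

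For the gasket, use the vertices of the standard level-$m$ graph, with $2^{-m}\asymp h$. Vertices at distance $O(h)$ are joined by $O(1)$ edges, so $\mathcal F$ is comparable to the usual graph energy. We use two standard facts about that energy [19]:

- Harmonic extension through $k$ levels multiplies the energy by $(3/5)^k$.
- The effective resistance between any two vertices of a cell containing $3^k$ elementary triangles, computed within the cell, is at most $C(5/3)^k$.

Choose $k$ minimal with $3^k>S$. A function $u$ as in (i) vanishes somewhere in every such cell. Summing over the cells gives $\sum_yu(y)^2\le C\,3^k(5/3)^k\mathcal F(u)$. This is (i) with $f=\log3$ and $f_{\rm w}=\log5$.

For (ii), choose $2^k\asymp R$. Assign the value 1 to the corners of the cells meeting $B(y,Rh)$ and the value 0 to all other corners, and extend harmonically. The energy is $O((3/5)^k)=O(R^{f-f_{\rm w}})$. This completes Table I.

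### C. A non-commuting curve that needs no qubits

Take $d=3$. Let the spectrum $\mu(s)$, $s\in[0,1]$, trace a small Koch curve in the interior of the ordered probability simplex. Let $x(s)$ be obtained by rotating the first two basis vectors through the angle $s$. This family is connected, and no two distinct states in it commute. Nevertheless,
$$|x(s)-x(s')|\le C|s-s'|=o(|\mu(s)-\mu(s')|).$$
By Theorem 2, the family can be stored faithfully in a classical memory. The assumption of an independent quantum parameter in [1, Theorem 2] therefore cannot be replaced by non-commutativity, even for connected families.

## VII. Conclusion

For families with uniformly separated, non-zero eigenvalues, we have characterized the quantum part of the memory in geometric terms. The worst-case cost depends on how many states can be reached by short chains at nearly fixed spectrum. For a known spectrum and a doubling prior, the average cost depends on how cheaply the family can be cut into smoothly overlapping pieces. Smooth families hide the difference between these quantities and the number of parameters, whereas the Koch curve and the gasket expose it.

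Our proofs use the eigenvalue gaps in Lemmas 1 and 4, and they do not cover pure states or families approaching a degenerate spectrum. Finding the appropriate notion of a chain near a degeneracy remains open. So does the exact coefficient of $\log\log(1/\epsilon)$ when $V$ is bounded.

## Appendix

### A. Proof of Lemma 1

(a) By the Poincaré–Birkhoff–Witt theorem [16], $\mathcal R_\lambda$ is spanned by ordered monomials $\prod_{a<b}E_{ba}^{k_{ab}}$ applied to the highest weight vector. Each factor $E_{ba}$ raises $N_x$ by $b-a\ge1$ and changes the weight by 2 in the $\ell^1$ norm. Both claims follow.

(b) The Casimir operator
$$\sum_aE_{aa}^2+\sum_{a<b}(E_{aa}-E_{bb})+2\sum_{a<b}E_{ab}^\dagger E_{ab}$$
equals $\sum_a\lambda_a^2+\sum_{a<b}(\lambda_a-\lambda_b)$ on $\mathcal R_\lambda$. By (a), this gives $\sum_{a<b}E_{ab}^\dagger E_{ab}\le(2n+d)N_x$. For the other operators use $E_{ba}^\dagger E_{ba}=E_{ab}^\dagger E_{ab}+E_{aa}-E_{bb}$.

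(c) Let $\Gamma=\operatorname{diag}(e^{ta})$ in the basis $x$. Choose $t$ so small that consecutive ratios of the numbers $\mu_ae^{ta}$ are at most $1-\gamma/2$. Write $\rho=e^{iT}\operatorname{diag}(\mu)e^{-iT}$. The term of first order in $T$ has zero diagonal. By non-degenerate perturbation theory, $\Gamma^{1/2}\rho\,\Gamma^{1/2}$ therefore has eigenvalues
$$r_a=\mu_ae^{ta}\big(1+O(|T|^2)\big).$$

Let $s_\lambda$ be the character of $\mathcal R_\lambda$. The spanning set in (a) and the highest weight vector give, respectively,
$$s_\lambda(r)\le\prod_ar_a^{\lambda_a}\prod_{a<b}(1-r_b/r_a)^{-1},\qquad s_\lambda(\mu)\ge\prod_a\mu_a^{\lambda_a}.$$
Consequently,
$$\operatorname{Tr}[\rho_\lambda e^{tN_x}]=e^{-t\sum_aa\lambda_a}\,\frac{s_\lambda(r)}{s_\lambda(\mu)}\le C\big(1+C|T|^2\big)^n .$$

(d) First rotate the basis, with generator $H=\sum_{a\ne b}T_{ab}E_{ab}$. By (b) and (c), the state changes in trace norm by at most
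$$\|[H,\rho_\lambda]\|_1\le2\sqrt{\operatorname{Tr}[\rho_\lambda H^2]}\le C\sqrt n\,|T|.$$

Then change the spectrum from $\mu$ to $\mu'$ in the new basis $x'$. This multiplies the state by $Z=\prod_a(\mu'_a/\mu_a)^{E_{aa}-\lambda_a}$ and renormalizes it. The change in trace norm is at most twice the expectation of $|Z-1|$. By (a), $|\ln Z|\le C|\mu-\mu'|N_{x'}$. By (c), that expectation is at most $C|\mu-\mu'|$. ∎

### B. Proof of Lemma 2

Measure each element of an orthonormal basis of Hermitian matrices on $\lfloor n/d^2\rfloor$ particles, and form the linear estimate of $\rho$. Let $\xi$ be the basis of a nearest point of $\mathsf G$. Hoeffding's inequality and the Lipschitz continuity of $\rho\mapsto x(\rho)$ give the first bound. Averaging the POVM over permutations does not change its statistics on $\rho^{\otimes n}$.

For the second bound, measure $\lambda$ together with the operators $E_{aa}$ in the eigenbasis of $\rho$. Their outcomes $w_a$ are multinomial, and $|\lambda-w|\le2N_{x(\rho)}$. Hoeffding's inequality and Lemma 1(c) bound the probability by $Ce^{-cnh^2}+Ce^{-tnh/4}$. This is at most $Ce^{-cnh^2}$ for $h\le1$. ∎

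### C. Proof of Lemma 3

Let $\Delta(Y)=BYA^{-1}$. This map is positive definite for the Hilbert–Schmidt product, and $\Delta^z(I)=B^zA^{-z}$. For $s>0$, put $X_s=(s+\Delta)^{-1}(1-\Delta)(I)$, so that
$$sX_sA+BX_s=A-B. \tag{14}$$

We first bound $\|X_s\|$. For $y>0$,
$$\frac1{s+y}=\frac1{\sqrt{sy}}\int_{\mathbb R}\frac{(y/s)^{iv}}{2\cosh\pi v}\,dv .$$
Substituting $\Delta$ for $y$ gives $\|X_s\|\le M/\sqrt s$. The identity
$$\frac{1-y}{s+y}=(y^{-1}-1)\Big(1-\frac s{s+y}\Big)$$
likewise gives $\|X_s\|\le2M+M\sqrt s$. Together these imply $\|X_s\|\le CM/\sqrt{1+s}$.

For any operator $X$, expanding the squares gives
$$\begin{aligned}\|(\partial X)A^{1/2}\|_2^2&=\operatorname{Tr}[X^\dagger X(\Phi(A)+A)]-2\operatorname{Re}\operatorname{Tr}[X^\dagger\Phi(XA)],\\ \|(\partial X^\dagger)B^{1/2}\|_2^2&=\operatorname{Tr}[XX^\dagger(\Phi(B)+B)]-2\operatorname{Re}\operatorname{Tr}[X^\dagger\Phi(BX)].\end{aligned}$$
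Take $X=X_s$, and add $s$ times the first line to the second. By (14), the sum equals
$$s\operatorname{Tr}[X^\dagger X(\Phi(A)-A)]+\operatorname{Tr}[XX^\dagger(\Phi(B)-B)]-2\operatorname{Re}\operatorname{Tr}\big[X^\dagger\big(\Phi(A-B)-(A-B)\big)\big].$$
This is at most $\delta[(1+s)\|X\|^2+4\|X\|]\le CM^2\delta$, since $M\ge1$. Therefore
$$\|(\partial X_s)A^{1/2}\|_2\le CM\sqrt{\delta/s}. \tag{15}$$

Finally, for $|\operatorname{Re}z|<1$ one has
$$y^z-1=\frac{\sin\pi z}{\pi}\int_0^\infty\frac{s^z\,(y-1)}{(1+s)(s+y)}\,ds ,$$
and hence
$$B^{iu}A^{-iu}=I-\frac{\sin(i\pi u)}\pi\int_0^\infty\frac{s^{iu}X_s}{1+s}\,ds .$$
Apply $\partial$, and use $\partial I=0$ and (15). Since $\int_0^\infty ds/[(1+s)\sqrt s]=\pi$, the lemma follows. ∎
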